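# Identifiability of convex jump regions in binary error-in-variables regression with bounded errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump in a regression function can be located without knowing the measurement error distribution if the error shrinks as the sample grows. We determine what can be learned with two or more predictors when it does not shrink. The regression function jumps across the boundary of a smooth, positively curved convex body and is otherwise Lipschitz. The design density is unknown, Lipschitz and compactly supported. The error is centered, is supported in the open ball of radius $\sigma$, and is otherwise arbitrary.

Consider a binary response and two bodies at least $2\sigma$ wide. We prove that they can generate the same data distribution if and only if they have equal widths in every direction and their boundary points with a common normal are less than $2\sigma$ apart. The minimum width $2\sigma$ cannot be lowered. Among such bodies in the plane, the perimeter is identified and the area is not. On classes with fixed regularity constants, ordinary smooth errors and a segment of bodies of equal widths but different shapes, the worst ambiguity has exact order $\sigma^2$ for small $\sigma$, even if translations are ignored. On the same classes the widths can be estimated at a polynomial rate.

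## 1. Introduction

Our question comes from Kang, Gong, Gao and Qiu (2015), who estimated the income at which purchases of private health insurance jump in Australia. Their response was binary. Their predictor had been masked by the tax office with random numbers drawn from a bounded range according to an undisclosed law. Their estimator has error $O(h_n)$, where the bandwidth $h_n$ tends to zero and is at least of the order of the error's standard deviation. Its consistency therefore rests on a shrinking error. They ended by proposing an extension to higher dimensions, where the jump point becomes a surface. Since masking noise does not shrink when more records are released, we ask how much of that surface any method can recover at a fixed noise level.

When the error law is known, jump points and convex boundaries can be estimated consistently. See Goldenshluger, Tsybakov and Zeevi (2006), Goldenshluger and Zeevi (2006), and Brunel, Klusowski and Yang (2021). Results for an unknown law use other structure. Hall and Simar (2002) let the error shrink and reduce its effect on a one-dimensional boundary to order $\sigma^2$. Hall and Qiu (2007) use a parametric blur, and Delaigle and Hall (2016) a symmetric error. Schennach and Hu (2013) assume additive response noise independent of the predictor, which excludes a binary response. The closest multivariate results are those of Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2023). They identify suitable signals, and their supports, up to translation when the noise splits into two independent blocks.

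We allow any bounded error and study smooth convex jump regions. Identification up to translation then fails, and we describe exactly how. The even part of the support function is always identified, provided the region is as wide as the ball containing the error. The odd part can be changed without changing the distribution of the data at all. A disc, for example, can be confused with a rounded triangle but not with a slightly elongated ellipse. We know of no earlier characterization of this kind.

Several ingredients are classical. Kobayashi (1989) showed that the complex zeros of the Fourier transform of a smooth convex body encode its widths and its antipodal curvature ratios, and Bianchi (2016) applied this to phase retrieval. Separating an image from its blur by their zeros goes back to Lane and Bates (1987). Moving a singularity with an oscillating multiplier is a basic use of Fourier integral operators [cf. Hörmander (1971)]. What we add is a sharp zero count that tolerates a Lipschitz background and an arbitrary bounded error, together with a construction that realizes every ambiguity the count leaves open.

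Section 2 gives the model and a width estimator, and Section 3 states the results. Section 4 contains examples and Section 5 some remarks. All proofs are in the Appendix.

## 2. Proposed methodology

Fix $d\ge2$. Let $B_r$ be the open ball of radius $r$ about the origin of $\mathbb R^d$, and let $S$ be the unit sphere. A *smooth body* is a convex body $K$ with $C^\infty$ boundary and positive Gauss curvature. Its support function and width function are
$$s_K(\xi)=\max_{x\in K}\xi\cdot x,\qquad w_K(\xi)=s_K(\xi)+s_K(-\xi).$$
The boundary point with outer normal $u\in S$ is $x_K(u)=\nabla s_K(u)$, and $\kappa_K(u)$ is the Gauss curvature there. Two bodies have the same width function exactly when their support functions differ by an odd function.

We observe $n$ independent copies $(W_j,Y_j)$ of a pair generated as follows.

(i) The unobserved predictor $X\in\mathbb R^d$ has density $f$. The response is integrable, and
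$$m(x)=E(Y\mid X=x)=m_0(x)+a(x)1_K(x).\tag{2.1}$$

(ii) The observed predictor is
$$W=X+\sigma U,\tag{2.2}$$
where $U$ is independent of $(X,Y)$.

The functions $f,m_0,a$, the region $K$ and the law $\mu$ of $\sigma U$ are unknown. Here $\sigma$ will be a bound on the error, not its standard deviation. A model is *binary* if $Y\in\{0,1\}$. Two models are *equivalent* if they give the same law of $(W,Y)$.

Let $\mathcal Fg(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$. Write $g=fm=g_0+b1_K$, where $g_0=fm_0$ and $b=fa$, and put $G=\mathcal Fg$ and $\Phi=\mathcal F\mu$. Then
$$E(Ye^{-i\xi\cdot W})=G(\xi)\Phi(\xi).\tag{2.3}$$

For large $t$, the main contributions to $G(tu)$ come from the two points $x_K(\pm u)$. The unknown factor $\Phi(tu)$ changes both phases by the same amount, so their interference, which has frequency $w_K(u)$, remains visible. This is the principle of speckle interferometry [Labeyrie (1970)].

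To use it, set $\Psi_n(\xi)=n^{-1}\sum_jY_je^{-i\xi\cdot W_j}$ and $\vartheta=\pi(d+1)/4$. Let $\Lambda$ be a $C^\infty$ probability density supported in $[1,2]$, and let $2L$ be an upper bound on the widths. For a bandwidth $h_n\in(0,1]$, define
$$\widehat w_n(u)=\operatorname*{arg\,max}_{3\sigma\le y\le 2L}\int\Lambda(h_nt)\,t^{d+1}|\Psi_n(tu)|^2\cos(ty-2\vartheta)\,dt,\tag{2.4}$$
taking the smallest maximizer if there are several.

## 3. Statistical properties

The first theorem determines which pairs of regions the data can fail to separate.

**Theorem 1.** *Fix $\sigma>0$ and consider models (2.1)–(2.2) satisfying these conditions:*

1. *$K$ is a smooth body;*
2. *$f$, $m_0$ and $a$ are Lipschitz on $\mathbb R^d$, and $f$ has compact support;*
3. *$fa$ has no zero on $\partial K$;*
4. *$EU=0$, and the support of $U$ is a compact subset of $B_1$.*

*Let $K_1$ and $K_2$ be smooth bodies.*

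*(i) Suppose both have width at least $2\sigma$ in every direction. If they are the jump regions of two equivalent models, binary or not, then*
$$w_{K_1}=w_{K_2}\qquad\text{and}\qquad\max_{u\in S}|x_{K_1}(u)-x_{K_2}(u)|<2\sigma.\tag{3.1}$$

*(ii) If (3.1) holds, then they are the jump regions of two equivalent binary models. For any integer $N\ge2$, one can require that $m_0,a\in C^N$, that the design and error densities be $C^\infty$, and that the two errors have equal moments up to order $N$.*

*(iii) If both lie in $B_\sigma$ and have centroid zero, then they are the jump regions of two equivalent binary models. In particular, the minimum width $2\sigma$ in (i) cannot be reduced.*

Part (i) needs no density, symmetry or independence of coordinates for the error. It uses only (2.3), so it applies to any exponential family response. Part (ii) shows that no finite amount of extra smoothness, and no finite list of error moments, removes the ambiguity. The cause is ignorance of the error law: if $\mu$ were known, (2.3) would determine $G$, because $\Phi$ is a nonzero entire function.

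The jumps constructed for part (ii) may be small. The next theorem holds the jump size and all regularity constants fixed. Let $d_H$ be the Hausdorff distance, and let $d_*(K,K')=\inf_x d_H(K+x,K')$.

**Theorem 2.** *Let $\mathcal K$ be a family of smooth bodies whose support functions form a compact subset of $C^\infty(S)$. Fix $\beta>d+1$ and $L\ge1$. Let $\mathcal M_\sigma$ consist of the binary models satisfying conditions 1–4 and the following:*

5. *$K\in\mathcal K$; $f$ vanishes outside $B_L$; the sup norms and Lipschitz constants of $f,m_0,a$ are at most $L$; and $|fa|\ge1/L$ on $\partial K$;*
6. *$1/L\le(1+|\xi|)^\beta|Ee^{-i\xi\cdot U}|\le L$ for all $\xi\in\mathbb R^d$.*

*There are $c,C,\sigma_0>0$, depending only on $(\mathcal K,\beta,L)$, such that the following hold for $0<\sigma\le\sigma_0$.*

*(i) Suppose $\mathcal K$ contains the bodies $(1-\tau)D_0+\tau D_1$, $0\le\tau\le1$, where $D_0$ and $D_1$ have the same width function and are not translates. Suppose also that $L$ exceeds a constant depending only on $(D_0,D_1,\beta)$. Then $\mathcal M_\sigma$ contains two equivalent models with $d_*(K_1,K_2)\ge2c\sigma^2$. Consequently, for every $n$,*
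$$\inf_{\widehat K}\ \sup_{\mathcal M_\sigma}E\,d_*(\widehat K,K)\ge c\sigma^2.$$

*(ii) Any two equivalent models in $\mathcal M_\sigma$ satisfy $d_H(K_1,K_2)\le C\sigma^2$.*

*(iii) With a constant $C_\sigma$ independent of $n$ and $h_n$,*
$$\sup_{\mathcal M_\sigma}E\int_S|\widehat w_n(u)-w_K(u)|\,du\le C_\sigma\Big(h_n+\frac1{nh_n^{2\beta+d+1}}\Big).$$

The choice $h_n=n^{-1/(2\beta+d+2)}$ gives error $O(h_n)$ for the widths, with $\sigma$ fixed. Thus the shrinking-error assumption can be dropped for the widths. By part (i), it cannot be dropped for the shape, whatever estimator is used. Part (ii) is an elementary second-order bound in the spirit of Hall and Simar (2002). It shows that the example in part (i) has the largest possible order.

## 4. Examples

Take $d=2$ and $\sigma\le1$, and compare the unit disc with two families of regions.

**4.1. Rounded triangles.** For $0<\tau<1/8$, the function $1+\tau\cos3\theta$ is the support function of a smooth body of constant width 2. Its boundary point with normal angle $\theta$ lies at distance $\tau(\cos^23\theta+9\sin^23\theta)^{1/2}$ from the corresponding point of the disc. By Theorem 1, this body and the disc occur in equivalent binary models if and only if
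$$\sigma>3\tau/2.$$
Their areas are $\pi(1-4\tau^2)$ and $\pi$. Hence neither area nor central symmetry is identified, however small $\sigma$ is.

**4.2. Ellipses.** An ellipse with semiaxes $1$ and $1+\tau$, where $\tau>0$, does not have the widths of the disc. The two never occur in equivalent models, even if $\tau$ is tiny and $\sigma=1$. More generally, under the conditions of Theorem 1(i), the diameter is identified. So is the perimeter, which equals $\int_0^\pi w_K(\cos\theta,\sin\theta)\,d\theta$ by Cauchy's formula. A region known to be centrally symmetric is identified up to translation.

## 5. Concluding remarks

For a binary response and smooth convex regions at least $2\sigma$ wide, condition (3.1) describes exactly the pairs that a bounded unknown error can confuse. The result has three limitations. First, nonidentification is a worst-case statement: suitable equivalent models exist, but a particular data distribution may still determine its region. Second, the construction matches the law of $W$ and the function $E(Y\mid W)$. These determine the joint law for a binary response, but a richer response may carry more information. Third, the positive results use a bounded error and a globally Lipschitz design density, which Kang et al. (2015) do not assume. We also make no claim that the rate in Theorem 2(iii) is optimal.

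## Appendix: Proofs

The constants $c,C$ may change from line to line. For real $\xi\ne0$ we write $u=\xi/|\xi|$. A subscript $j$ refers to model $j$.

### A.1. Two lemmas on Fourier transforms

The first lemma is a mean-square version of the stationary phase formula of Herz (1962).

**Lemma 1.** *Let $K$ be a smooth body, let $g_0,b$ be compactly supported Lipschitz functions, and let $G=\mathcal F(g_0+b1_K)$. Put $A(u)=(2\pi)^{(d-1)/2}b(x_K(u))\kappa_K(u)^{-1/2}$. For $\zeta\in\mathbb C^d$, put*
$$M(\xi,\zeta)=A(u)e^{-i\{s_K(\xi)+\zeta\cdot x_K(u)-\vartheta\}}+A(-u)e^{i\{s_K(-\xi)-\zeta\cdot x_K(-u)-\vartheta\}}.$$
*Then, for every $R>0$ and $T\ge1$,*
$$T^{-d}\int_{T\le|\xi|\le2T}\ \sup_{|\zeta|\le R}\big||\xi|^{(d+1)/2}G(\xi+\zeta)-M(\xi,\zeta)\big|^2d\xi\le C_R/T.\tag{A.1}$$
*The constant is uniform over models satisfying condition 5.*

*Proof.* First take $\zeta=0$, allowing complex $g_0$ and $b$. Let $t=|\xi|$, and let $\mathbf n$ be the outer normal. The divergence theorem gives
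$$tG(\xi)=-iu\cdot\mathcal F(\nabla g_0+1_K\nabla b)(\xi)+i\int_{\partial K}e^{-i\xi\cdot x}(u\cdot\mathbf n)\,b\,dS.$$
By Plancherel's theorem, the first term contributes $O(1/T)$ to (A.1).

For a bounded function $\alpha$ on $\partial K$,
$$\int_{|\xi|\le2T}|\mathcal F(\alpha\,dS)|^2\le CT\|\alpha\|_\infty^2.$$
To see this, convolve $\alpha\,dS$ with a bump of width $c/T$ whose transform has modulus at least $1/2$ on $B_{2T}$. The result is $O(T\|\alpha\|_\infty)$ and is supported on a set of volume $O(1/T)$, so Plancherel's theorem applies.

Let $b_T$ be $b$ mollified at scale $T^{-1/2}$. Then $\|b-b_T\|_\infty=O(T^{-1/2})$, so replacing $b$ by $b_T$ in the surface integral also costs $O(1/T)$ in (A.1). The derivatives of $b_T$ of order $l\ge1$ are $O(T^{(l-1)/2})$.

Away from the stationary points $x_K(\pm u)$, each integration by parts gains a factor $T^{-1/2}$, so that part of the integral is negligible. Near $x_K(u)$, choose Morse coordinates in which $u\cdot x=s_K(u)-|y|^2/2$. The local contribution is
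$$ie^{-is_K(\xi)}\int_{\mathbb R^{d-1}}e^{it|y|^2/2}\alpha(y)\,dy,\qquad\alpha(0)=b_T(x_K(u))\kappa_K(u)^{-1/2}.$$
Write $\alpha=\alpha(0)\chi+\alpha_1$, where $\chi$ is a fixed cutoff equal to 1 near zero. By stationary phase, the first part integrates to
$$\alpha(0)(2\pi/t)^{(d-1)/2}e^{i\pi(d-1)/4}\{1+O(1/t)\}.$$
In the second part substitute $y=z/\sqrt t$. The function $\alpha_1(z/\sqrt t)$ and each of its derivatives are $O\{T^{-1/2}(1+|z|)\}$. Integrate by parts $d+1$ times with the operator $(1+|z|^2)^{-1}(1-iz\cdot\nabla)$, which fixes $e^{i|z|^2/2}$. This bounds the second part by $Ct^{-(d-1)/2}T^{-1/2}$. The point $x_K(-u)$ is treated in the same way, which proves the case $\zeta=0$.

Apply this case to $e^{-i\zeta\cdot x}(g_0+b1_K)$. The bound is uniform for $|\zeta|\le R+1$. The difference in (A.1) is holomorphic in $\zeta$, so its squared supremum on $|\zeta|\le R$ is at most a constant times its squared $L^2$ norm on $|\zeta|\le R+1$. Fubini's theorem completes the proof. ∎

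The second lemma is a local form of the classical bound on the density of zeros of a function of exponential type.

**Lemma 2.** *Let $\lambda\ne0$ be a finite signed measure supported in $\overline B_\rho$, and let $F=\mathcal F\lambda$. Fix $v\in S$, a ball $\Omega\subset\mathbb R^d$, and $R,H>0$. Let $N(\xi)$ count the zeros of $z\mapsto F(\xi+zv)$ in $Q_{R,H}=\{|\operatorname{Re}z|\le R,\ |\operatorname{Im}z|\le H\}$. Then*
$$\limsup_{T\to\infty}\frac1{|T\Omega|}\int_{T\Omega}N(\xi)\,d\xi\le\frac{2R\rho}\pi.$$

*Proof.* Normalize $\lambda$ to have total variation 1, so that $|F(\zeta)|\le e^{\rho|\operatorname{Im}\zeta|}$. Choose a real $\xi_0$ with $F(\xi_0)\ne0$. Then choose $y>0$ so small that $|F(\xi_0+iyu)|\ge c$ for all $u\in S$.

The function $z\mapsto e^{i\rho z}F(\xi_0+zu)$ is bounded by 1 in the upper half-plane. Its log modulus at $iy$ is therefore at most the Poisson integral of its log modulus on the real line. This gives
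$$\int_{\mathbb R}\frac{\log(1/|F(\xi_0+tu)|)}{1+t^2}\,dt\le C\qquad(u\in S).$$
In polar coordinates, it follows that $(1+|\xi|)^{-d-1}\log(1/|F(\xi)|)$ is integrable. By dominated convergence,
$$\int_{|\xi|\le CT}\log(1/|F|)=o(T^{d+1}).\tag{A.2}$$

Fix $\varepsilon>0$ and put $\ell=\varepsilon T$. Jensen's formula gives
$$\sum_{z:\,F(\xi+zv)=0}\log^+\frac\ell{|z|}\le\frac{2\rho\ell}\pi+\log\frac1{|F(\xi)|}.$$
Let $J(t)=\log^+\{\ell/(|t|+R+H)\}$. A zero $z$ is counted in $N(\xi+tv)$ only for $t$ in an interval of length $2R$, and for those $t$ we have $|z|\le|t|+R+H$. Hence
$$\int N(\xi+tv)J(t)\,dt\le2R\Big\{\frac{2\rho\ell}\pi+\log\frac1{|F(\xi)|}\Big\}.$$
Integrate over $\xi\in T(\Omega+B_\varepsilon)$. Since $J$ is supported in $[-\ell,\ell]$ and has integral $2\ell\{1+o(1)\}$, (A.2) yields
$$\int_{T\Omega}N\le(2R\rho/\pi)\,T^d|\Omega+B_\varepsilon|+o(T^d).$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

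### A.2. Proof of Theorem 1(i)

Choose $\rho<\sigma$ so that both error laws are supported in $\overline B_\rho$. By (2.3) and analytic continuation,
$$G_1\Phi_1=G_2\Phi_2\quad\text{on }\mathbb C^d.\tag{A.3}$$

*A counting principle.* Let $G^*,G^{**}$ be linear combinations of $G_1,G_2$, and let $M^*,M^{**}$ be the same combinations of $M_1,M_2$. Suppose that $G^*$ times an entire function equals $G^{**}F$, with $F$ as in Lemma 2.

Fix $u_0,v\in S$ and positive constants $p,c,C,H$. Suppose that, for every $R$ and every $\xi$ with $u$ near $u_0$, the rectangle $Q_{R,H}$ contains at least $pR/\pi-C$ disjoint closed discs such that:

- $M^*(\xi,zv)$ vanishes at the center and has modulus at least $c$ on the boundary;
- $|M^{**}(\xi,zv)|\ge c$ throughout the disc.

We claim that
$$p\le2\rho.\tag{A.4}$$

Let $\Omega$ be a small ball about $3u_0/2$, and fix $R$. By Lemma 1, both approximation errors are less than $c$ on $Q_{R,H}$ for all but a fraction $O(1/T)$ of the points $\xi\in T\Omega$. For these $\xi$, Rouché's theorem gives a zero of $G^*(\xi+zv)$ in each disc, while $G^{**}(\xi+zv)$ has none there. Each such zero is a zero of $F(\xi+zv)$. Lemma 2 now gives $pR/\pi-C\le2R\rho/\pi$. Letting $R\to\infty$ proves (A.4).

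To find the discs, consider a binomial $c_1e^{-ip_1z}+c_2e^{-ip_2z}$ with $c_1c_2\ne0$ and real $p_1\ne p_2$. Its zeros have spacing $2\pi/|p_1-p_2|$ on the line
$$\operatorname{Im}z=(p_1-p_2)^{-1}\log|c_2/c_1|.$$
If $z_0$ is a zero, the binomial equals $c_2e^{-ip_2z}\{1-e^{-i(p_1-p_2)(z-z_0)}\}$. In a fixed horizontal strip, its modulus is therefore bounded below outside any fixed-radius neighborhood of its zeros. In each use below, the moduli of the coefficients and the frequencies are continuous functions of $u$ alone, so this bound is uniform for $u$ near $u_0$.

The function $M_j(\xi,zv)$ has this form, with $p_1-p_2=v\cdot\Delta_j(u)$, where
$$\Delta_j(u)=x_j(u)-x_j(-u)=\nabla w_j(u),\qquad u\cdot\Delta_j(u)=w_j(u).$$

*Step 1: the widths agree.* Suppose $w_1(u_0)>w_2(u_0)$, and take $v=u_0$. For $u$ near $u_0$, the zero spacings of $M_1$ and $M_2$ satisfy $\ell_2-\ell_1\ge c>0$. Between the real parts of consecutive zeros of $M_2$, take the middle closed interval of length $\ell_1$. It contains the real part of a zero of $M_1$, and that zero is at least $(\ell_2-\ell_1)/2$ from every zero of $M_2$.

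Small discs about these zeros satisfy the counting principle with $(G^*,G^{**},F)=(G_1,G_2,\Phi_2)$ and any $p<w_2(u_0)$. Thus $w_2(u_0)\le2\rho<2\sigma$, a contradiction. By symmetry $w_1=w_2=:w$, and so $\Delta_1=\Delta_2=:\Delta$.

*Step 2: the amplitude ratios agree.* Since $\partial K_j$ is connected, condition 3 gives $A_j(-u)/A_j(u)>0$. Suppose these two ratios differ at $u_0$, and again take $v=u_0$. For $u$ near $u_0$, the zeros of $M_1$ and $M_2$ lie on horizontal lines whose distance is bounded below. The counting principle applies to all zeros of $M_1$ and gives $w(u_0)\le2\rho$, again a contradiction.

*Step 3: the displacement is less than $2\sigma$.* The function $k=s_2-s_1$ is odd, so $\nabla k$ is even. Steps 1 and 2 give
$$M_2(\xi,\zeta)=\frac{A_2(u)}{A_1(u)}e^{-i\{k(\xi)+\zeta\cdot\nabla k(u)\}}M_1(\xi,\zeta).$$
Suppose $|\nabla k(u_0)|>2\rho$. Choose $v\in S$ with $v\cdot\nabla k(u_0)>2\rho$ and $v\cdot\Delta(u_0)\ne0$. For $\omega>1$, (A.3) implies
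$$(G_2-\omega G_1)\Phi_2=G_1(\Phi_1-\omega\Phi_2),$$
and $\mu_1-\omega\mu_2$ is a nonzero measure supported in $\overline B_\rho$.

At $\zeta=zv$, the function $M_2-\omega M_1$ is $M_1$ times a binomial with frequency difference $v\cdot\nabla k(u)$. Choose $\omega$ so that, at $u_0$, the zeros of this binomial and those of $M_1$ lie on different horizontal lines. Small discs about the zeros of the binomial satisfy the counting principle for any $p<v\cdot\nabla k(u_0)$. This contradicts (A.4). Hence $|x_2(u)-x_1(u)|=|\nabla k(u)|\le2\rho<2\sigma$ for all $u$. ∎

### A.3. Moving a jump surface by convolution

Let $k$ be real, odd, homogeneous of degree one and smooth away from the origin. Define the real tempered distribution
$$P_\tau=\mathcal F^{-1}(e^{-i\tau k}).$$
Convolution with $P_\tau$ shifts the projection of a function in direction $u$ by $\tau k(u)$.

**Lemma 3.** *If $r>\max_S|\nabla k|$, then $P_\tau$ is a smooth function on $|x|>r|\tau|$. On that set, $|\partial^\alpha P_\tau(x)|\le C_{\alpha,r}|\tau||x|^{-d-1-|\alpha|}$.*

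*Proof.* Write $e^{-i\tau k}-1=-i\int_0^\tau ke^{-iyk}\,dy$, and take a smooth dyadic partition $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ on $\xi\ne0$. Up to a constant factor, $\partial^\alpha(P_\tau-\delta_0)$ equals
$$\int_0^\tau\sum_j\int e^{i\{x\cdot\xi-yk(\xi)\}}\xi^\alpha k(\xi)\chi(2^{-j}\xi)\,d\xi\,dy.$$
On the stated set, $|x-y\nabla k|\ge c|x|$. Rescaling and integration by parts bound the $j$th term by $C_l2^{j(d+1+|\alpha|)}(1+2^j|x|)^{-l}$ for every $l$. Summing over $j$ proves the lemma. ∎

**Lemma 4.** *Let $D_\tau$ be smooth bodies with support functions $s_\tau=s_0+\tau k$, for $\tau$ in a compact interval containing zero. For every $N$,*
$$1_{D_0}*P_\tau=b_\tau1_{D_\tau}+r_\tau,$$
*where $b_\tau$ and $r_\tau$ are real and bounded in $C^N(\mathbb R^d)$, and $b_\tau\ge c>0$ on $\partial D_\tau$. The bounds are uniform in $\tau$.*

*Proof.* For smooth $b$, let $I_\tau b(u,t)$ be the integral of $b$ over the slice $D_\tau\cap\{u\cdot x=s_\tau(u)-t\}$. Near $x_\tau(u)$, write $x=x_\tau(u)+y-tu$ with $y\perp u$. By the Morse lemma with parameters, a smooth change from $y$ to $z$ turns the body into $\{t\ge|z|^2\}$. For small $t\ge0$, therefore,
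$$I_\tau b(u,t)=t^{(d-1)/2}\int_{|z|\le1}\mathcal B(\tau,u,t,\sqrt t\,z)\,dz$$
with $\mathcal B$ smooth. A smooth even function of a variable is a smooth function of its square, also in the presence of parameters [Whitney (1943)]. So the last integral is smooth in $(\tau,u,t)$.

Let $\varrho_\tau$ be a smooth function that equals the signed distance to $\partial D_\tau$, positive inside, near that boundary. In the coordinates above, $\varrho_\tau$ is $t-|z|^2$ times a smooth function equal to 1 at the origin. Hence
$$t^{-(d-1)/2}I_\tau(b\varrho_\tau^j)(u,t)=c_j\,b(x_\tau(u))\kappa_\tau(u)^{-1/2}t^j+O(t^{j+1}),\qquad c_j>0.\tag{A.5}$$

The map $u\mapsto x_\tau(u)$ is a diffeomorphism onto $\partial D_\tau$. The leading coefficient in (A.5) can therefore be made any prescribed smooth function of $(\tau,u)$: specify $b$ on the boundary, extend it along normals, and cut it off.

Put $J=N+d+1$. Choose $b^{(0)},\dots,b^{(J)}$ successively, so that $b_\tau=\sum_jb^{(j)}\varrho_\tau^j$ satisfies
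$$I_\tau b_\tau(u,t)-I_01(u,t)=t^{(d-1)/2+J+1}\times(\text{a smooth function of }\tau,u,t)\tag{A.6}$$
for all $u$ and small $t\ge0$. The first step gives $b_\tau(x_\tau(u))=\{\kappa_\tau(u)/\kappa_0(u)\}^{1/2}\ge c$.

Now compare the projection of $b_\tau1_{D_\tau}$ in direction $u$ with the projection of $1_{D_0}$ shifted by $\tau k(u)$. Because $k$ is odd, both are supported on the same interval $[-s_\tau(-u),s_\tau(u)]$. Both are smooth in its interior, where the slices meet the boundary transversally. Their difference is described by (A.6) at the upper endpoint, and by (A.6) for $-u$ at the lower endpoint. It is thus bounded in $C^J(\mathbb R)$, uniformly in $(\tau,u)$. Its one-dimensional Fourier transform gives
$$\mathcal F(b_\tau1_{D_\tau})(\xi)-e^{-i\tau k(\xi)}\mathcal F1_{D_0}(\xi)=O\{(1+|\xi|)^{-J}\}.$$
Fourier inversion gives the bound on $r_\tau$. ∎

The last lemma turns a convolution identity into two binary models.

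**Lemma 5.** *Let $\mu_1,\mu_2$ be probability laws on $B_\sigma$. Let $\gamma_1,\gamma_2$ be compactly supported real functions with $|\gamma_j|\le\Gamma$ and $\gamma_1*\mu_1=\gamma_2*\mu_2$. Let $f_0$ be a smooth compactly supported density that equals $c_0>0$ within distance $\sigma$ of the supports of $\gamma_1$ and $\gamma_2$. Then the binary models with errors $\mu_j$ and*
$$f_1=f_0*\mu_2,\qquad f_2=f_0*\mu_1,\qquad m_j=\tfrac12+\gamma_j/(4\Gamma)$$
*are equivalent.*

*Proof.* We have $f_1*\mu_1=f_2*\mu_2$. Also $f_j=c_0$ on the support of $\gamma_j$, so $f_jm_j=f_j/2+c_0\gamma_j/(4\Gamma)$. Thus $(f_1m_1)*\mu_1=(f_2m_2)*\mu_2$. These two identities give equality of the laws of $(W,Y)$. ∎

### A.4. Proof of Theorem 1(ii) and (iii)

For (ii), set $k=(s_{K_2}-s_{K_1})/2$. By (3.1), $k$ is odd and $\max|\nabla k|<\sigma$. The Minkowski combinations
$$D_\tau=\tfrac{1-\tau}2K_1+\tfrac{1+\tau}2K_2,\qquad|\tau|\le1,$$
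are smooth bodies with support functions $s_{D_0}+\tau k$.

Choose $\max|\nabla k|<r_1<r_2<r_3<\sigma$. Let $\chi\in C_c^\infty(B_{r_2})$ equal 1 on $B_{r_1}$. Let $\eta$ be a smooth radial density that is positive exactly on $B_{r_3}$. Let $q$ be a smooth radial density that is positive exactly on $B_\delta$, where $0<\delta<\min(r_3-r_2,\sigma-r_3)$.

Monomials are linearly independent on any ball. We can therefore choose real $\psi_\pm\in C_c^\infty(B_{r_2})$ so that all moments of orders $0,\dots,N$ of $Z_\pm=\chi P_{\pm1}+\psi_\pm$ vanish. Define
$$V_1=\eta+\varepsilon Z_-,\qquad V_2=\eta+\varepsilon Z_+,$$
$$\mu_1=q*V_2,\qquad\mu_2=q*V_1,\qquad\gamma_j=1_{D_0}*V_j.\tag{A.7}$$
All factors have compact support, so $\gamma_1*\mu_1=\gamma_2*\mu_2$.

The smooth functions $q*Z_\pm$ are supported in $\overline B_{r_2+\delta}$, where $q*\eta$ is bounded away from zero. For small $\varepsilon>0$, the $\mu_j$ are thus smooth probability densities supported in $B_\sigma$. Up to order $N$ they have the moments of $q*\eta$. In particular, they have mean zero.

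By Lemma 3, $(1-\chi)P_{\pm1}$ is smooth and all its derivatives are integrable. Lemma 4 then shows that $\gamma_1-\varepsilon b_{-1}1_{K_1}$ and $\gamma_2-\varepsilon b_11_{K_2}$ are bounded in $C^N$. Lemma 5 gives two equivalent models. They satisfy condition 3, because $b_{\pm1}>0$ and $f_j=c_0$ on the respective boundaries. This proves (ii).

For (iii), take $\gamma_j=1_{K_j}/|K_j|$, $\mu_1=\gamma_2$ and $\mu_2=\gamma_1$ in Lemma 5. Two centered balls with different diameters just below $2\sigma$ then show that the minimum width in (i) is sharp. ∎

### A.5. Proof of Theorem 2

*Part (i).* Put $k=s_{D_1}-s_{D_0}$, which is odd and not linear, and $D_\tau=(1-\tau)D_0+\tau D_1$. We first construct the laws of $U$, and then rescale.

The Bessel kernel is the positive radial density with transform $(1+|\xi|^2)^{-\beta/2}$. Multiply it by the convolution square of a smooth radial density supported in $B_{1/16}$, and normalize. This gives a radial density $q$ supported in $B_{1/8}$. Its transform is $(1+|\xi|^2)^{-\beta/2}$ convolved with a nonzero, nonnegative Schwartz function. Hence $\mathcal Fq\asymp(1+|\xi|)^{-\beta}$.

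Let $\eta$ be a smooth radial density that is positive exactly on $B_{1/2}$, so that $q*\eta\ge c$ on $B_{1/4}$. Let $\chi\in C_c^\infty(B_{1/8})$ equal 1 on $B_{1/16}$.

Since $|e^{-i\sigma k(\xi)}-1|\le C\sigma|\xi|$, Parseval's identity shows that the mass and first moments of $\chi P_\sigma-\delta_0$ are $O(\sigma)$. Add a function $\psi\in C_c^\infty(B_{1/8})$ of $C^1$ norm $O(\sigma)$, so that $Z=\chi P_\sigma+\psi$ has mass one and mean zero. For small $\sigma$, Lemma 3 gives
$$Z=P_\sigma+\omega,\qquad\|\omega\|_1+\|\nabla\omega\|_1=O(\sigma).\tag{A.8}$$
Thus $|\mathcal FZ|=1+O(\sigma)$ and $|\mathcal FZ-1|\le C\sigma(1+|\xi|)$. As $\beta>d+1$, Fourier inversion gives $\|q*Z-q\|_\infty=O(\sigma)$. This difference is supported in $B_{1/4}$.

Take $\varepsilon=C_1\sigma$ with $C_1$ large, and set
$$V_1=(1-\varepsilon)\delta_0+\varepsilon\eta,\qquad V_2=(1-\varepsilon)Z+\varepsilon\eta.$$
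For small $\sigma$, both $q*V_j$ are centered probability densities supported in $B_1$. Also $1/2\le|\mathcal FV_j|\le2$. They therefore satisfy conditions 4 and 6, with constants independent of $\sigma$.

Now dilate $q,V_1,V_2$ by the factor $\sigma$, preserving mass, and define $\mu_j$ and $\gamma_j$ by (A.7). The dilation sends $P_\sigma$ to $P_{\sigma^2}$. By (A.8), the dilates of $\omega$ and $\varepsilon\eta$, and the gradients of these dilates, have $L^1$ norms $O(1)$. Their convolutions with $1_{D_0}$ are thus uniformly bounded and Lipschitz. By Lemma 4,
$$\gamma_1=(1-\varepsilon)1_{D_0}+R_1,\qquad\gamma_2=(1-\varepsilon)b_{\sigma^2}1_{D_{\sigma^2}}+R_2,$$
where $R_1$, $R_2$ and $b_{\sigma^2}$ are bounded and Lipschitz uniformly in $\sigma$, and $b_{\sigma^2}\ge c$ on $\partial D_{\sigma^2}$.

Apply Lemma 5 with $f_0$ and $\Gamma$ independent of $\sigma$. For large $L$, this gives two equivalent models in $\mathcal M_\sigma$. The Hausdorff distance between convex bodies is the sup distance between their support functions, so
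$$d_*(D_0,D_{\sigma^2})=\sigma^2\inf_x\max_{u\in S}|k(u)-x\cdot u|.$$
The infimum is positive because $k$ is not linear. Any estimator has the same law under both models, and the triangle inequality gives the risk bound.

*Part (ii).* The function $\bar g=g_1*\mu_1=g_2*\mu_2$ is continuous, since condition 6 gives bounded error densities. Compactness of $\mathcal K$ bounds all principal curvatures above and away from zero.

Let $x\in\partial K_1$ have outer normal $u$. For small $\sigma$, the balls of radius $\sigma$ about $x-2\sigma u$ and $x+2\sigma u$ lie inside and outside $K_1$, respectively. The values of $\bar g$ at these two points therefore differ by at least $1/L-O(\sigma)$. They would differ by only $O(\sigma)$ if $\partial K_2$ were more than $3\sigma$ from $x$. By this argument and its symmetric counterpart, the two boundaries, and hence the two bodies, are within Hausdorff distance $3\sigma$.

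A point $x'\in\partial K_2$ within $3\sigma$ of $x$ satisfies $u\cdot x'\ge s_2(u)-6\sigma$. By the curvature bounds, its normal is $u+O(\sqrt\sigma)$. Near $x$ we can thus write
$$K_j=\{x+y+tu:\ y\perp u,\ t\le p_j(y)\}.$$
Here the $p_j$ are uniformly bounded in $C^2$, $p_1(0)=0$, and $|p_j(y)|\le4\sigma$ for $|y|\le\sigma$.

Put $\ell=6\sigma$ and decompose $\sigma U=y+zu$ with $y\perp u$. The point $x+tu-\sigma U$ lies in $K_j$ exactly when $t\le p_j(-y)+z$. This threshold belongs to $(-\ell,\ell)$. Its mean is $p_j(0)+O(\sigma^2)$, because $EU=0$. Freezing the Lipschitz functions at $x$ now gives
$$\int_{-\ell}^\ell\bar g(x+tu)\,dt-\ell\{\bar g(x+\ell u)+\bar g(x-\ell u)\}=f_j(x)a_j(x)\,p_j(0)+O(\sigma^2).$$
The left side does not depend on $j$, and $|f_2(x)a_2(x)|\ge1/L-O(\sigma)$. Hence $p_2(0)=O(\sigma^2)$. Interchanging the models proves (ii).

*Part (iii).* Choose $\sigma_0$ so that all widths in $\mathcal K$ are at least $3\sigma_0$. By condition 5, $w_K\le2L$. Constants may now depend on $\sigma$. Put $T=1/h_n$, and define $\mathcal R$ and $\mathcal E$ by
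$$t^{(d+1)/2}\Psi_n(tu)=\Phi(tu)\{M(tu,0)+\mathcal R(t,u)\},\qquad\mathcal E(u)^2=\frac1T\int_T^{2T}|\mathcal R(t,u)|^2dt.$$
Lemma 1, condition 6 and the bound $E|\Psi_n-G\Phi|^2\le1/n$ imply
$$E\int_S\mathcal E(u)^2du\le C(T^{-1}+n^{-1}T^{2\beta+d+1}).\tag{A.9}$$

Let $\pi_u$ be the probability measure proportional to $\Lambda(t/T)|\Phi(tu)|^2dt$. By condition 6, its density is within constant factors of $T^{-1}\Lambda(t/T)$. As a function of $t$, $|\Phi(tu)|^2$ is the characteristic function of a variable bounded by $2\sigma$. Therefore, uniformly in $y\ge3\sigma$,
$$\Big|\int e^{ity}d\pi_u(t)\Big|\le CT^{2\beta}\sup_{|z|\ge\sigma T}|\mathcal F\Lambda(z)|=O(1/T).$$
Moreover,
$$|M(tu,0)|^2=A(u)^2+A(-u)^2+2A(u)A(-u)\cos\{tw_K(u)-2\vartheta\}.$$
After division by a positive number that does not depend on $y$, the criterion in (2.4) thus equals
$$A(u)A(-u)\int\cos\{t(y-w_K(u))\}\,d\pi_u(t)+O\{T^{-1}+\mathcal E(u)+\mathcal E(u)^2\},$$
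uniformly in $y\in[3\sigma,2L]$. Here $A(u)A(-u)\ge c$.

If $|y-w_K(u)|\ge1/T$, the leading term is smaller than its value at $y=w_K(u)$ by at least
$$c\inf_{|z|\ge1}\int\Lambda(t)(1-\cos tz)\,dt>0.$$
For large $T$, it follows that $|\widehat w_n(u)-w_K(u)|\le1/T$ unless $\mathcal E(u)$ exceeds a fixed positive constant. The error never exceeds $2L$, so for all $T\ge1$,
$$|\widehat w_n(u)-w_K(u)|\le C\{T^{-1}+\mathcal E(u)^2\}.$$
Integrating and applying (A.9) proves (iii). ∎
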